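\documentclass[parskip=full]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[mathscr]{euscript}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\renewcommand\P{\mathbb{P}}
\newcommand\V{\mathscr{V}}
\newcommand\err{\mathcal{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\title{Sharp Path Complexities for Deep ReLU Networks via Bottlenecks and Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The absolute weights of a ReLU network define a probability distribution on its paths. Theisen et al.\ bounded two errors by a \emph{path complexity} $\zeta$ of this distribution: the error of a network rebuilt from $M$ random paths, and the generalization error. We determine how far each bound can be improved. The sampling error is governed by the \emph{least used unit on a random path}, with no factor of depth, on any acyclic graph, residual networks included. We match this up to logarithms at every path distribution and against every estimator. Among bounds that depend on the layer marginals, we find the best one up to absolute constants. For generalization, the Euclidean norm of the product of absolute weights does not control capacity by itself: two-layer networks sharing one product of unit norm shatter arbitrarily many points at margin $1/4$. Thus $\zeta$ and the input dimension cannot both be removed. At fixed depth, the missing factor is of order $\sqrt{1+I}$, where $I$ is the \emph{mutual information} between the input and the first-layer unit of a random path.
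\end{abstract}

\section{Introduction}

A linear predictor can be sparsified by sampling its coordinates in proportion to their weights. Barron and Klusowski \cite{BK18} carried this idea to deep networks by sampling whole paths, and Theisen et al.\ \cite{T19} extended it to several outputs and a range of norms. With $M$ paths, an $L$-layer network is approximated to within $\V L\zeta/\sqrt M$. Here $\V$ is controlled by a norm of the product $|W_L|\cdots|W_1|$, and $L\zeta$ adds up the effective square-root widths of the layers. The factor $L\zeta$ then enters their margin bounds.

How much of this factor is real? For sampling, \cite{T19} prove a lower bound only for two layers and large $M$, and they leave residual networks open. For generalization, they indicate how to remove the input dimension $d$ under Euclidean constraints, and they ask whether $\zeta$ can be removed. Bounds without $\zeta$ are known \cite{BK19,Gonon,NN26}, but they either keep $\log d$ or use a larger norm.

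We show that the two problems call for different quantities. Call the probability that a random path visits a unit the \emph{mass} of that unit. The quantity $L\zeta-1$ is the expected \emph{sum} of $(\text{mass})^{-1/2}$ along a random path. We prove that the sum can be replaced by the \emph{maximum}, and that no use of the sampled paths does better by more than logarithmic factors. For layers of width $h$ that are used evenly, the error falls from $L\sqrt{h/M}$ to $\sqrt{h/M}$.

For generalization, a flat product $\prod|W_\ell|$ has small Euclidean norm, and for a linear model this implies small capacity. A ReLU layer, however, can store labels in the way it pairs up the inputs, and the product does not record the pairing. Mutual information does record it, and we show that it is the right price to pay.

\subsubsection*{Organization and our contributions}
\begin{itemize}
\item Section 2 fixes notation and recalls the sampling scheme.
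\item Section 3 gives the depth-free sampling bound, lower bounds at every path distribution, and the exact worst-case rate for prescribed layer marginals.
\item Section 4 gives the shattering example and a matching dimension-free margin bound. At fixed depth, the optimal joint dependence on $d$ and $\zeta$ is $\sqrt{\log\min\{d,\zeta\}}$.
\item Section 5 lists what remains open. The longer proofs are in the Appendix.
\end{itemize}

\section{Setup and Background}

We consider networks $f:\R^d\to\R^k$ on a finite directed acyclic graph whose edges point from the outputs towards the inputs. Input $j$ holds $x_j$. A hidden unit $v$ sums the values of its children $u$ with weights $w_{vu}$ and applies an activation $\phi_v$. Outputs are weighted sums and have no parents. Each $\phi_v$ is positive homogeneous, nondecreasing and $1$-Lipschitz. This covers the ReLU $\phi(z)=\max(z,0)$, leaky ReLUs, average pooling and skip connections. An \emph{$L$-layer} network has the form $W_L\phi(W_{L-1}\cdots\phi(W_1x))$, with $L\ge2$.

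A dataset $S$ is a list of $n$ points, and $\|g\|_S^2=n^{-1}\sum_{x\in S}\|g(x)\|_2^2$. Logarithms are natural.

\subsection{The path distribution}

Fix $1\le q\le2$, with conjugate exponent $q^*$. Let $w_j$ be the $L_{q^*}$ norm of $x_j$ under the uniform distribution on $S$, so that $w_j\ge\|x_j\|_S$. A path $\pi$ from an output to input $j$ has weight $w_j\prod_{(v,u)\in\pi}|w_{vu}|$. The sum of these weights is the \emph{$q$-path variation} $\V_q$, and dividing by it gives the \emph{path distribution} $p$. We write $p_v=\P(v\in\pi)$ for the mass of $v$. Units and edges that lie on no path of positive weight are deleted, which does not change $f$ on $S$.

Let $V_v$ be the total weight of the paths from $v$ to the inputs, with $V_j=w_j$. Let $a_v$ be the value of $v$ divided by $V_v$, and let $s_{vu}$ be the sign of $w_{vu}$. Then $p$ is Markov with kernel $P(v,u)=|w_{vu}|V_u/V_v$, and homogeneity gives
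\begin{equation}\label{eq:normal}
a_v=\phi_v(z_v),\qquad z_v=\sum_uP(v,u)s_{vu}a_u,\qquad f_c=\V_q\sum_up_{cu}s_{cu}a_u,
\end{equation}
where $p_{cu}$ is the probability that the first edge is $(c,u)$. By induction from the inputs, $\|a_v\|_S\le1$ for every $v$.

\subsection{Rebuilding a network from sampled paths}

Draw $\pi^1,\dots,\pi^M$ independently from $p$. Let $K_v$ and $K_{vu}$ count the paths through a unit and an edge. The approximant $\tilde f$ of \cite{BK18,T19} is \eqref{eq:normal} with $P(v,u)$ replaced by $\tilde P(v,u)=K_{vu}/K_v$ and $p_{cu}$ by $K_{cu}/M$. Unvisited units are dropped. We call the resulting Markov distribution $\tilde p$. Those papers move the signs onto duplicated units. That produces another network of the above form, so our upper bound covers their convention too.

For an $L$-layer network, the path complexity is $\zeta_q=\frac1L\big(1+\sum_{v\text{ hidden}}\sqrt{p_v}\big)$.

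\begin{theorem}[\cite{T19}]\label{thm:old}
Every $L$-layer ReLU network satisfies $\E\|\tilde f-f\|_S^2\le(\V_qL\zeta_q)^2/M$.
\end{theorem}

\section{Path Sampling and the Bottleneck}

\subsection{A bound with no factor of depth}

\begin{definition}
The \emph{bottleneck} $b(\pi)$ of a path is the least mass of a hidden unit on it, or $1$ if it has none. Put
\[
Y_v=\min\Big\{1,\frac1{\sqrt{Mp_v}}\Big\},\qquad
Y(\pi)=\min\Big\{1,\frac1{\sqrt{Mb(\pi)}}\Big\},\qquad
\beta_M(p)=\E_{\pi\sim p}\,Y(\pi).
\]
\end{definition}

\begin{theorem}\label{thm:upper}
For every network, every dataset, every $1\le q\le2$ and every $M\ge1$,
\[
\E\|\tilde f-f\|_S^2\le\big(9\,\V_q\,\beta_M(p)\big)^2.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

Bounding a maximum by a sum gives $\beta_M\le L\zeta_q/\sqrt M$, so Theorem \ref{thm:old} follows up to the constant.

Theorem \ref{thm:upper} also applies to residual networks. There $p$ is a mixture over the patterns of skipped blocks, as \cite{T19} anticipated, with each pattern weighted by its share of $\V_q$. Suppose, for instance, that skips are drawn as direct edges, each block is entered with probability $1/2$, and each layer of a block uses its $h$ units evenly. Then $\beta_M\le\sqrt{2h/M}$ for any number of blocks.

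\subsection{Lower bounds at every path distribution}

A lower bound needs a little freedom in the network, since a unit with a single child is sampled without error however light it is. We allow each unit to be split into four comparable copies.

\begin{definition}
Let $p$ be the path distribution of a single-output network. A \emph{refinement} of $p$ is a dataset and a single-output ReLU network with $\V_q=1$, built on four copies of each input and hidden unit of $p$, such that
\begin{enumerate}
\item identifying the copies maps its path distribution to $p$;
\item every copy of a hidden unit $v$ has mass at least $p_v/16$.
\end{enumerate}
Let $\err_M(p)$ be the supremum of $(\E\|\tilde f-f\|_S^2)^{1/2}$ over refinements. Let $\err_M^*(p)$ be the infimum of the same supremum over all estimators in place of $\tilde f$. An estimator is any randomized function of $p$, $S$, the $M$ sampled paths and the signs of their edges.
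\end{definition}

Refining keeps the depth. It changes the widths, $\zeta_q$ and $\beta_M$ by factors of at most $4$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for every $p$ and $M$, with $\beta=\beta_M(p)$,
\[
\frac{\beta}{72\log(2/\beta)}\le\err_M(p)\le36\beta
\qquad\text{and}\qquad
\err_M^*(p)\ge\frac{c\,\beta}{\log(2/\beta)\log(2M)}.
\]
\end{theorem}
\begin{proof}
See Appendices \ref{app:family} and \ref{app:lower}.
\end{proof}

In particular, along any sequence of path distributions and sample sizes, $\err_M(p)\to0$ if and only if $Mb(\pi)\to\infty$ in probability. The scheme succeeds exactly when every unit on a typical path expects many visits.

The path complexity depends only on the layer marginals. Among all such quantities we can identify the best one with no logarithmic loss. Define
\[
\bar\beta_M=\max\Big\{\sum_{v\text{ hidden}}t_vY_v:\ 0\le t_v\le p_v,\ \sum_vt_v\le1\Big\}.
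\]
The maximum takes the lightest units, from whichever layers they lie in, until their total mass is one. So $\bar\beta_M$ charges for one layer's worth of mass, whereas $L\zeta_q$ charges for all $L-1$.

\begin{theorem}\label{thm:marginal}
Fix any $L\ge2$, any marginal distributions for the $L-1$ hidden layers, and any $M$. With the supremum taken over layered path distributions having these marginals,
\[
\frac{\bar\beta_M}{184}\le\sup_p\err_M(p)\le36\,\bar\beta_M.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:marginal}.
\end{proof}

The cost of depth therefore depends on what is held fixed. In the following three cases, all rates are capped at $1$.
\begin{itemize}
\item \textbf{Uniform marginals.} If the layers are used evenly and the widest has $h$ units, then $\bar\beta_M=\sqrt{h/M}$. Depth costs nothing.
\item \textbf{Width at most $h$, where $h\ge2$.} The worst rate is $\sqrt{Lh/M}$. Indeed, $\sum_vt_vY_v\le\sum_v\sqrt{t_v/M}\le\sqrt{Lh/M}$. This order is attained when each layer has $h-1$ units of mass $1/(L(h-1))$ and one further unit.
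\item \textbf{Given $L$ and $\zeta_q$.} For $h\ge L$, the last example has $L\zeta_q\asymp\sqrt{Lh}$. So once $\zeta_q$ exceeds an absolute constant, Theorem \ref{thm:old} is optimal at every depth among bounds that use only $\V_q$, $L$, $\zeta_q$ and $M$.
\end{itemize}

\subsection{Comparison to existing techniques}

The proofs in \cite{BK18,T19} replace one layer at a time and add the resulting errors. We instead bound the error by the running maximum of a martingale along one sampled path. Its variances telescope, an observation familiar from reinforcement learning \cite{AMK}. Shamir \cite{Shamir26} recently used similar accounting for a different, layer-wise compression under Frobenius and operator norm constraints. In path sampling the numbers of draws at different units are random, unequal and dependent. We deal with this through a counting identity in the style of Whittle \cite{Whittle} and a rescaling device of Garsia \cite{Garsia}.

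Our lower bounds start from the Khintchine argument that \cite{T19} use for two layers. The bound for all estimators uses the moment matching method of \cite{LNS,CL}. The new step is to plant these problems in an arbitrary Markov chain without creating lighter units. The lower bounds concern reconstruction from sampled paths. They do not apply to compression methods that inspect all the weights, such as that of \cite{Wang26} for analytic activations.

\section{Norms of Products, Mutual Information, and Generalization}

We now consider $L$-layer ReLU networks on the Euclidean unit ball. Put
\[
\nu=\mathbf 1^\top|W_L|\cdots|W_1|\in\R^d.
\]
For $q=2$, the margin bounds of \cite{T19} have leading term $R\,\zeta_2L\sqrt{L+\log d}/(\gamma\sqrt n)$ at margin $\gamma$. Here $R$ is either the sum of the Euclidean row norms of $\prod|W_\ell|$ or $\sqrt k$ times its spectral norm. In both cases $\|\nu\|_2\le R$, with equality when $k=1$.

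Let $b_i$ be the $i$th row of $W_1$ multiplied by $(\mathbf 1^\top|W_L|\cdots|W_2|)_i$, so that $\nu_j=\sum_i|b_{ij}|$. A path that ends at input $j$ passes through first-layer unit $i$ with probability $p(i\mid j)=|b_{ij}|/\nu_j$.

\begin{definition}
The \emph{path information} $I$ is the mutual information between $j$, drawn with probability $\nu_j^2/\|\nu\|_2^2$, and $i\sim p(\cdot\mid j)$. We write $I_S$ for the mutual information between $j$ and $i$ under the $2$-path distribution.
\end{definition}

The quantity $I$ depends only on the weights. Both $I$ and $I_S$ are at most $\log d$, and at most the logarithm of the first-layer width. Since Shannon entropy is at most R\'enyi entropy of order $1/2$, we also have $I_S\le2\log(L\zeta_2)$.

\subsection{One product, every labeling}

\begin{theorem}\label{thm:shatter}
Let $m,N\ge1$ and $L\ge2$, and put $D=2^{m+1}$ and $d=ND$. There are $mN$ orthonormal points in $\R^d$ such that, for every labeling $y$ of them by signs, some single-output $L$-layer ReLU network takes the values $y/(4\sqrt N)$ and satisfies
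\[
|W_L|\cdots|W_1|=\frac1{\sqrt d}(1,\dots,1),\qquad I=I_S=m\log2,\qquad\zeta_2\le\sqrt D.
\]
\end{theorem}
\begin{proof}
Index the coordinates by $(g,s,e)\in[N]\times\{\pm1\}^m\times\{0,1\}$. For $g\in[N]$ and $t\in[m]$, let $x^{g,t}$ have entries $s_t/\sqrt D$ at the coordinates $(g,s,e)$, and zeros in the other blocks. These points are orthonormal. Let $y_g\in\{\pm1\}^m$ collect the labels in block $g$, and write $sy_g$ for the entrywise product. Define
\[
f(x)=\frac1{2\sqrt d}\sum_{\tau=\pm1}\tau\sum_{s\in\{\pm1\}^m}\phi\Big(\sum_{g=1}^N\big(x_{g,s,0}+\tau\,x_{g,sy_g,1}\big)\Big).
\]
At $x^{g,t}$, unit $(s,\tau)$ receives $s_t(1+\tau y_{g,t})/\sqrt D$. It outputs $2/\sqrt D$ if $\tau=y_{g,t}$ and $s_t=1$, and zero otherwise. There are $D/4$ such units, so $f(x^{g,t})=y_{g,t}/(4\sqrt N)$.

Every input feeds exactly two units, with weights of modulus one, which gives the stated product. The scales $w_j$ are all equal. Hence, in the definitions of both $I$ and $I_S$, the unit is uniform on $D$ values, and given the input it is uniform on two. So $I=I_S=\log(D/2)$.

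For $L>2$, carry the two nonnegative inner sums through layers of two units each. The product and the information are unchanged, and $L\zeta_2=1+\sqrt D+(L-2)\sqrt2\le L\sqrt D$.
\end{proof}

Take the uniform distribution on these points, with random labels. Any learner that sees at most $mN/2$ examples has expected error at least $1/4$. Thus $\Omega(I/\gamma^2)$ examples are needed at margin $\gamma=1/(4\sqrt N)$, even when $\prod|W_\ell|$ is known in advance. The case $N=1$ rules out any nontrivial bound in terms of $R/\gamma$, $L$ and $n$ alone. For dimension-free bounds, this answers the question of \cite{T19} about removing $\zeta$ in the negative.

\subsection{A matching dimension-free bound}

For a class of $\R^k$-valued functions, let $\widehat{\mathscr R}_S=n^{-1}\E\sup_f\sum_{t,c}\epsilon_{tc}f_c(x^t)$, with independent uniform signs $\epsilon_{tc}$. Put $\Lambda=L+\log k$.

\begin{theorem}\label{thm:info}
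Let $S$ lie in the Euclidean unit ball of any dimension. The class of $L$-layer ReLU networks of any widths with $\|\nu\|_2\le1$ and $\min\{I,I_S\}\le\kappa$ satisfies
\[
\widehat{\mathscr R}_S\le\frac{3(\sqrt\Lambda+\sqrt\kappa)}{\sqrt n}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:info}.
\end{proof}

For $k\ge2$, the margin at $(x,y)$ is $f_y(x)-\max_{c\ne y}f_c(x)$. Let $\ell(f)$ be the probability that it is at most $0$, and $\hat\ell_\gamma(f)$ the fraction of the sample on which it is at most $\gamma$.

\begin{corollary}\label{cor:margin}
Fix $R,\kappa,\gamma>0$, $\delta\in(0,1)$, and a distribution with inputs in the unit ball. With probability at least $1-\delta$ over $n$ independent examples, every $L$-layer ReLU network with $\|\nu\|_2\le R$ and $I\le\kappa$ satisfies
\[
\ell(f)\le\hat\ell_\gamma(f)+\frac{12R(\sqrt\Lambda+\sqrt\kappa)}{\gamma\sqrt n}+3\sqrt{\frac{\log(2/\delta)}{2n}}.
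\]
\end{corollary}
\begin{proof}
The class does not depend on the sample. The ramp loss of the margin lies between the two indicator losses and is $\sqrt2/\gamma$-Lipschitz in $f(x)$. By the vector contraction inequality \cite{Maurer}, composing with $C$-Lipschitz maps multiplies $\widehat{\mathscr R}_S$ by at most $\sqrt2C$. Finally, for a $[0,1]$-valued class, with probability $1-\delta$ no mean exceeds its sample mean by more than $2\widehat{\mathscr R}_S+3\sqrt{\log(2/\delta)/(2n)}$ \cite{Mohri}.
\end{proof}

\begin{corollary}
Let $k=1$, $d\ge4$ and $Z\ge2$. Over datasets of $n$ points in the unit ball of $\R^d$, the largest Rademacher complexity of the $L$-layer ReLU networks with $\|\nu\|_2\le1$ and $\zeta_2\le Z$ is of order
\[
\min\Big\{1,\sqrt{\frac{\log\min\{d,Z\}}{n}}\Big\},
\]
with constants that depend only on $L$.
\end{corollary}
\begin{proof}
For the upper bound, use $|f|\le1$ and Theorem \ref{thm:info} with $\kappa=\min\{\log d,2\log(LZ)\}$. For the lower bound, apply Theorem \ref{thm:shatter} with $N=1$ and $m=\min\{n,\lfloor\log_2\min\{d,Z^2\}\rfloor-1\}$, padding with zero coordinates. Repeat each point at least $n/(2m)$ times, which leaves the scales $w_j$ unchanged. Khintchine's inequality, $\E|\epsilon_1+\dots+\epsilon_r|\ge\sqrt{r/2}$, gives $\widehat{\mathscr R}_S\ge\frac18\sqrt{m/n}$.
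\end{proof}

\subsection{Comparison to existing generalization bounds}

Take $k=1$. Corollary \ref{cor:margin} replaces the factor $\zeta_2L\sqrt{L+\log d}$ of \cite{T19} by $\sqrt{L+I}$. The peeling method of \cite{GRS}, developed for path norms in \cite{BK19,Gonon,NN26}, offers two other options in this setting.

Measuring the first layer in a weighted $\ell_1$ norm gives $\|\nu\|_2\sqrt{L+\log d}$, which we recover because $I\le\log d$. Measuring its rows in $\ell_2$ gives the dimension-free quantity $\sqrt L\sum_i\|b_i\|_2$. Under the joint law that defines $I$, two applications of Jensen's inequality show that
\[
\sum_i\|b_i\|_2=\|\nu\|_2\sum_ip(i)\Big(\sum_j\frac{p(j\mid i)^2}{p(j)}\Big)^{1/2}\ge\|\nu\|_2\,e^{I/2}.
\]
So the existing dimension-free bound pays at least $e^{I/2}$ on every network, where ours pays $\sqrt I$.

Our proof combines peeling with the variational formula for relative entropy, as in information-theoretic bounds on selection bias \cite{RZ}. Here, though, the information is between two positions on a path of one fixed network. The closest lower bound we know is due to Vardi, Shamir and Srebro \cite{VSS}, who show that the spectral norm of the \emph{signed} hidden matrix gives no width-free guarantee. Constraining the product of \emph{absolute} weights is a different hypothesis. Our results show that it also gives no such guarantee, and that the cost of width is then exactly logarithmic.

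\section{Conclusions and Future Directions}

The path complexity stands in for two smaller quantities. Sampling depends on the lightest unit of a typical path. Dimension-free generalization depends on how much the first-layer unit of a path reveals about its input. Some questions remain.

\textbf{Logarithmic gaps.} Theorem \ref{thm:marginal} is sharp up to constants, but Theorem \ref{thm:lower} is not. We do not know the exact order of $\err_M(p)$ or $\err^*_M(p)$ at an individual $p$. We also make no claim that the term $\Lambda$ in Theorem \ref{thm:info} is necessary.

\textbf{Other gates.} The proof of Theorem \ref{thm:upper} uses scalar monotone activations. It does not cover the absolute value or max pooling.

\appendix
\section{Proofs of main results}

Throughout, we order the hidden units so that parents precede children. We treat the outputs as a single root, which all $M$ paths leave along edges $(c,u)$.

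\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Let $K$ denote the collection of edge counts.

\begin{lemma}\label{lem:rb}
The conditional law of $\pi^1$ given $K$ is $\tilde p$.
\end{lemma}
\begin{proof}
The probability of an ordered $M$-tuple of paths depends only on its edge counts. So, given $K$, the tuple is uniform among those with these counts. Such a tuple is specified by assigning outgoing edges to the labeled paths present at each vertex in turn. Their number is therefore $\prod_vK_v!/\prod_{(v,u)}K_{vu}!$, where $v$ ranges over the root and the hidden units. The tuples with $\pi^1=\pi$ are counted by the same formula with each count along $\pi$ lowered by one. The ratio is $\prod_{(v,u)\in\pi}K_{vu}/K_v=\tilde p(\pi)$.
\end{proof}

For hidden $v$, let $\sigma_v^2(x)=\sum_uP(v,u)a_u(x)^2-z_v(x)^2$, and let $\bar\sigma_v^2$ be its average over $S$. Write $\beta=\beta_M(p)$, and note that $\beta\ge M^{-1/2}$.

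\begin{lemma}\label{lem:var}
$\sum_vp_v\bar\sigma_v^2Y_v\le\beta$.
\end{lemma}
\begin{proof}
Since $|a_v|\le|z_v|$, we have $\bar\sigma_v^2\le\sum_uP(v,u)\|a_u\|_S^2-\|a_v\|_S^2$. By telescoping, the expected sum of $\bar\sigma^2$ along the chain started at any hidden unit is at most $1$. Applying this at the first unit with $Y_v>\lambda$ gives
\[
\sum_vp_v\bar\sigma_v^2\mathbf 1\{Y_v>\lambda\}\le\P(Y(\pi)>\lambda).
\]
Now integrate over $\lambda\in(0,1)$.
\end{proof}

We may assume $\V_q=1$.

\textbf{Step 1: a pathwise bound.} Fix $x$. Let $\tilde a_v$ be the values in the sampled network. For a visited hidden unit, put $\xi_v=\sum_u(\tilde P(v,u)-P(v,u))s_{vu}a_u$. Since $\phi_v$ is nondecreasing and $1$-Lipschitz, there is $\theta_v\in[0,1]$ with
\[
\tilde a_v-a_v=\theta_v\Big(\xi_v+\sum_u\tilde P(v,u)s_{vu}(\tilde a_u-a_u)\Big).
\]
For a path with hidden units $v_1,v_2,\dots$, let $s_i$ be the product of its edge signs before $v_i$. Inputs carry no error, so unrolling the recursion gives
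\[
\tilde f_c-f_c=\eta_c+\sum_{\pi\text{ from }c}\tilde p(\pi)\sum_i\theta_{v_1}\cdots\theta_{v_i}\,s_i\xi_{v_i},
\qquad\eta_c=\sum_u\Big(\frac{K_{cu}}M-p_{cu}\Big)s_{cu}a_u.
\]
The vector $\eta$ is a centered average of $M$ independent vectors, and $\E\|\eta\|_S^2\le1/M\le\beta^2$.

The products $\theta_{v_1}\cdots\theta_{v_i}$ lie in $[0,1]$ and do not increase with $i$. By summation by parts, the inner sum has modulus at most $\max_t|\sum_{i\le t}s_i\xi_{v_i}|$. Next put
\[
\bar Y_i=\max_{t\le i}Y_{v_t},\qquad T(\pi)=\max_t\Big|\sum_{i\le t}s_i\xi_{v_i}\bar Y_i^{-1/2}\Big|,
\]
with $T=0$ on paths without hidden units. The $\bar Y_i$ are nondecreasing and at most $Y(\pi)$. A second summation by parts therefore bounds the inner sum by $2\sqrt{Y(\pi)}\,T(\pi)$. Summing over outputs and using Cauchy--Schwarz, we obtain
\begin{equation}\label{eq:pathwise}
\|\tilde f(x)-f(x)-\eta(x)\|_2^2\le4\hat\beta\sum_\pi\tilde p(\pi)T(\pi)^2,
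\qquad\hat\beta=\sum_\pi\tilde p(\pi)Y(\pi).
\end{equation}

\textbf{Step 2: a martingale.} For fixed $x$, the value $T(\pi)$ is a function of $\pi$ and $K$. By Lemma \ref{lem:rb}, $\E\sum_\pi\tilde p(\pi)T(\pi)^2=\E\,T(\pi^1)^2$.

Reveal the first edges of all $M$ paths. Then, for each hidden unit in order, reveal the edges by which paths leave it. Just before $v$ is processed, we know $K_v$ and whether $v\in\pi^1$. If it is, we also know the part of $\pi^1$ leading to $v$. Given this information, $\xi_v$ has mean zero and variance $\sigma_v^2(x)/K_v$. Hence $T(\pi^1)$ is the maximal modulus of a martingale. Doob's inequality and $\bar Y_i\ge Y_{v_i}$ give
\[
\E\,T(\pi^1)^2\le4\sum_v\frac{p_v\sigma_v^2(x)}{Y_v}\,\E\Big[\frac1{K_v}\Bigm|v\in\pi^1\Big].
\]
Given $v\in\pi^1$, the count $K_v$ has law $1+\mathrm{Bin}(M-1,p_v)$. The last expectation is thus $(1-(1-p_v)^M)/(Mp_v)\le Y_v^2$. By Lemma \ref{lem:var}, the average of $\E\,T(\pi^1)^2$ over $x\in S$ is at most $4\beta$.

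\textbf{Step 3: control of $\hat\beta$.} By Lemma \ref{lem:rb} and symmetry, $M\hat\beta=\E[\sum_iY(\pi^i)\mid K]$. Since $0\le Y\le1$, Jensen's inequality gives $\E e^{M\hat\beta}\le(1+(e-1)\beta)^M\le e^{2M\beta}$. Therefore
\[
\P(\hat\beta>3\beta)\le e^{-M\beta}\le e^{-1/\beta}\le\beta^2.
\]
On this event we use $\|\tilde f-f\|_S\le2$, which holds because both networks have the form \eqref{eq:normal}. Off it we use \eqref{eq:pathwise}, Step 2 and the triangle inequality. Altogether,
\[
\E\|\tilde f-f\|_S^2\le(1+\sqrt{48})^2\beta^2+4\beta^2\le81\beta^2.
\]
This proves the theorem.\qed

\subsection{A family of refinements}\label{app:family}

Let $A$ be a set of hidden units of $p$. Let $n_v(\pi)$ count the units of $A$ on $\pi$ strictly before $v$, and put $g_v=\E[2^{-n_v}\mid v\in\pi]$. Call $A$ \emph{thin} if $g_v\ge1/4$ for all hidden $v$. For $v\in A$, let $r_v$ be the probability that $v$ is the first unit of $A$ on $\pi$.

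\begin{lemma}\label{lem:thin}
Every set $B$ of hidden units has a thin subset $A$ with $\sum_{v\in A}r_v\ge\frac12\P(\pi\text{ meets }B)$.
\end{lemma}
\begin{proof}
Process the units in order, so that $g_v$ depends only on earlier decisions. Put $v$ in $A$ exactly when $v\in B$ and $g_v\ge1/2$. Let $g_v'=g_v/2$ for $v\in A$ and $g_v'=g_v$ otherwise, with $g'=1$ at the root. By the Markov property, $g_v$ is a convex combination of the values of $g'$ at the parents of $v$. Induction gives $g_v\ge g_v'\ge1/4$.

For $v\in B$ we have $g_v'\le1/2$. So, given $v\in\pi$, the path meets $A$ at or before $v$ with probability at least $1-g'_v\ge1/2$. Past and future are independent given $v\in\pi$, so the same holds given that $v$ is the last unit of $B$ on $\pi$. Summing over $v\in B$ completes the proof.
\end{proof}

Fix a thin set $A$, numbers $\mu_v\in[-1,1]$ for $v\in A$, and $\mu_0\in[0,1/2]$. Give every input and hidden unit four copies, of types $\circ,\dagger,+,-$. A path in the new network follows a path drawn from $p$, and its type evolves as follows.
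\begin{itemize}
\item On leaving the root, the types $\circ,\dagger,+,-$ have probabilities $\frac14,\frac14,\frac{1+\mu_0}4,\frac{1-\mu_0}4$.
\item On leaving $v^\circ$ with $v\in A$, the type becomes $\pm$ with probability $\frac{1\pm\mu_v}2$.
\item On leaving $v^\dagger$ with $v\in A$, the type becomes $\circ$ or $\dagger$ with equal probability.
\item In all other cases the type is kept.
\end{itemize}
An edge is negative if it leaves a copy of type $\dagger$, or if it enters type $-$ from the root or from type $\circ$. All other edges are positive.

The dataset is $S=\{x,\mathbf 1\}$, where $x$ equals $1$ on inputs of type $\pm$ and $0$ on the others. All scales $w_j$ are positive, and they equal $1$ for types $\pm$. As weights we take the signed transition probabilities, divided by $w_j$ on edges into input $j$. Then $\V_q=1$, and the path distribution is the chain just described.

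The probabilities of types $\circ$ and $\dagger$ are equal, and both are halved at each unit of $A$. Hence $v^\circ$ and $v^\dagger$ each have mass $p_vg_v/4\in[p_v/16,p_v/4]$. The copies $v^\pm$ have mass at least $p_v/8$. So this network is a refinement of $p$.

At $x$, copies of type $\pm$ have value $1$. Copies of type $\dagger$ have value $0$, because their edges are negative and their children are nonnegative. The copy $v^\circ$ has value $\phi(\mu_v)$ if $v\in A$, and it averages its children otherwise. Consequently
\begin{equation}\label{eq:value}
f(x)=\frac{\mu_0}2+\frac14\sum_{v\in A}r_v\phi(\mu_v).
\end{equation}

\begin{lemma}\label{lem:plugin}
We have $\err_M(p)\ge1/(2\sqrt M)$, and $\err_M(p)\ge\frac1{18}\sum_{v\in A}r_vY_v$ for every thin $A$.
\end{lemma}
\begin{proof}
Set $\mu_0$ and all $\mu_v$ to zero, so that $f(x)=0$. Let $K^\pm$ count the paths that start in type $\pm$. Let $\hat\mu_v$ be the average sign chosen by the paths leaving $v^\circ$. Let $F_v$ be the set of paths that start in type $\circ$ and first meet a copy of $A$ at $v^\circ$. This set has probability $r_v/4$. The reasoning behind \eqref{eq:value} gives
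\[
\tilde f(x)=\frac{K^+-K^-}M+\sum_{v\in A}\tilde p(F_v)\phi(\hat\mu_v).
\]
For $A=\emptyset$ this has second moment $1/(2M)$. Since $x$ is one of two points of $S$, the first claim follows.

In general, Lemma \ref{lem:rb} gives $\E\tilde f(x)=\frac14\sum_vr_v\E[\phi(\hat\mu_v)\mid\pi^1\in F_v]$. Given $\pi^1\in F_v$, the number $J$ of paths at $v^\circ$ has law $1+\mathrm{Bin}(M-1,p_{v^\circ})$, and their signs are independent and uniform. Also $\E J\le1+Mp_v/4\le\frac54Y_v^{-2}$. By the inequalities of Khintchine and Jensen, the conditional expectation is at least $\E(8J)^{-1/2}\ge Y_v/\sqrt{10}$. Hence
\[
\err_M(p)\ge\frac{\E\tilde f(x)}{\sqrt2}\ge\frac1{4\sqrt{20}}\sum_{v\in A}r_vY_v,
\]
and $4\sqrt{20}<18$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Refining multiplies $\beta_M$ by at most $4$, so Theorem \ref{thm:upper} gives the upper bound.

Let $\lambda\in[M^{-1/2},1]$ maximize $\lambda\,\P(Y(\pi)\ge\lambda)$, and call the maximum $\omega$. Since $Y\ge M^{-1/2}$, we have $\P(Y\ge t)\le\omega/t$ for all $t>0$. Thus $\beta\le\beta/2+\omega\log(2/\beta)$, that is,
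\[
\omega\ge\frac{\beta}{2\log(2/\beta)}.
\]
It suffices to prove $\err_M(p)\ge\omega/36$ and $\err^*_M(p)\ge c\,\omega/\log(2M)$.

If $\lambda=M^{-1/2}$, then $\omega=M^{-1/2}$. Otherwise, Lemma \ref{lem:thin} with $B=\{v:Y_v\ge\lambda\}$ gives a thin set $A$ with
\begin{equation}\label{eq:level}
\lambda\sum_{v\in A}r_v\ge\frac\omega2,\qquad Y_v\ge\lambda\ \text{ and }\ Mp_v\lambda^2\le1\ \text{ for }v\in A.
\end{equation}
In both cases Lemma \ref{lem:plugin} gives $\err_M(p)\ge\omega/36$.

For arbitrary estimators, let $\mathcal R=\sqrt2\,\err_M^*(p)$. This is at least the minimax root mean square error for estimating $f(x)$ in our family. We use two standard facts.
\begin{itemize}
\item If two laws are within total variation $1/4$, and their associated targets differ by $\Delta$, then every estimator has root mean square error at least $\Delta/4$ under one of them.
\item There is $c_0>0$ such that, for every $m\ge1$, some probability measures $\rho_0,\rho_1$ on $[-1,1]$ have equal moments up to order $m$ and satisfy $\int|t|\,d(\rho_1-\rho_0)\ge c_0/m$ \cite{LNS,CL}.
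\end{itemize}

First take $A=\emptyset$ and $\mu_0\in\{0,1/(2\sqrt M)\}$. One path has $\chi^2$ divergence $1/(8M)$, so the two samples are within total variation $\frac12(e^{1/8}-1)^{1/2}<\frac14$. By \eqref{eq:value}, $\mathcal R\ge1/(16\sqrt M)$. This settles the case $\lambda=M^{-1/2}$.

Now take $A$ from \eqref{eq:level}, $\mu_0=0$ and $m=\lceil\log_2M\rceil+3$. Under prior $i\in\{0,1\}$, let the ratios $\mu_v/\lambda$ be independent with law $\rho_i$. Since $\phi(t)=(t+|t|)/2$, the two prior means of $f(x)$ differ by $\Delta\ge c_0\omega/(16m)$. Under either prior, the variance of $f(x)$ is at most
\[
\frac{\lambda^2}{16}\sum_vr_v^2\le\frac{\lambda^2}{16}\max_{v\in A}p_v\le\frac1{16M}.
\]

To compare the two laws of the sample, erase the distinction between types $+$ and $-$. The law of the erased paths does not depend on the $\mu_v$. Each path visits at most one copy $v^\circ$ with $v\in A$, so $\sum_{v\in A}p_{v^\circ}\le1$. Given the erased paths, the remaining data consist of uniform signs at the root and of $J_v=K_{v^\circ}$ signs at each $v\in A$. These groups are independent.

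Under prior $i$, the signs $\epsilon$ at $v$ have density $\int\prod_{l\le J_v}(1+\lambda t\epsilon_l)\,d\rho_i(t)$ with respect to the uniform law. The Fourier coefficients of the two densities agree up to degree $m$, and differ by at most $2\lambda^j$ in degree $j$. By Cauchy--Schwarz and Parseval, their total variation distance is at most $\big(\sum_{j>m}\binom{J_v}j\lambda^{2j}\big)^{1/2}$.

Put $\tau_v=Mp_{v^\circ}\lambda^2\le1/4$. Since $\E\binom{J_v}j\le(Mp_{v^\circ})^j/j!$, the two laws of the whole sample are within total variation
\[
\sum_{v\in A}\Big(\sum_{j>m}\frac{\tau_v^j}{j!}\Big)^{1/2}\le\sum_{v\in A}\tau_v^{(m+1)/2}\le2^{1-m}\sum_{v\in A}\tau_v\le2^{1-m}M\le\frac14.
\]
So every estimator misses one of the two prior means by $\Delta/4$ in root mean square. By the variance bound,
\[
\mathcal R\ge\frac\Delta4-\frac1{4\sqrt M}\ge\frac\Delta4-4\mathcal R.
\]
Hence $\mathcal R\ge\Delta/20\ge c_0\omega/(320m)$, as required.\qed

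\subsection{Proof of Theorem \ref{thm:marginal}}\label{app:marginal}

Let $t_v$ be the probability that $v$ is the first unit of least mass on $\pi$. These numbers are feasible in the definition of $\bar\beta_M$. So $\beta_M(p)\le\bar\beta_M$, and the upper bound follows from Theorem \ref{thm:lower}.

For the lower bound, let $p$ choose the units of the different layers independently. List the hidden units by increasing mass. Let $A$ be the longest initial segment of total mass at most $1/2$, and let $v_*$ be the next unit. Given $v\in\pi$, the path avoids $A$ before $v$ with probability at least $1/2$. Hence $A$ is thin, and $r_v\ge p_v/2$ on $A$. With $\Sigma=\sum_{v\in A}p_vY_v$, Lemma \ref{lem:plugin} gives $\Sigma\le36\,\err_M(p)$ and $M^{-1/2}\le2\,\err_M(p)$.

Every unit outside $A$ has $Y_v\le Y_{v_*}$, so $\bar\beta_M\le\Sigma+Y_{v_*}$. If $p_{v_*}>1/4$, then $Y_{v_*}\le2M^{-1/2}$. Otherwise $A$ has mass greater than $1/4$, and $Y_{v_*}\le4\Sigma$. Therefore $\bar\beta_M\le5\Sigma+2M^{-1/2}\le184\,\err_M(p)$.\qed

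\subsection{Proof of Theorem \ref{thm:info}}\label{app:info}

Let $w_j=\|x_j\|_S$, so that $\sum_jw_j^2\le1$. Sums over $j$ omit the coordinates with $w_j=0$. Define
\[
\mathcal Y=\Big\{y:\sum_jw_j^2e^{y_j^2}\le e^\Lambda\Big\},\qquad\|b\|_*=\max_{y\in\mathcal Y}\sum_jb_jw_jy_j.
\]
This seminorm does not depend on the network, and $\|b\|_*=0$ implies $b\cdot x=0$ on $S$.

\textbf{Step 1: every network in the class has $\sum_i\|b_i\|_*\le\sqrt\kappa+\sqrt\Lambda$.} Let $y^i\in\mathcal Y$ attain $\|b_i\|_*$. For a distribution $\alpha$ on the first-layer units, put
\[
D_j=\mathrm{KL}\big(p(\cdot\mid j)\,\|\,\alpha\big),\qquad Q_j=\log\sum_i\alpha_ie^{(y_j^i)^2}\ge0,
\]
with $D_j=0$ when $\nu_j=0$. The variational formula for relative entropy gives $\sum_ip(i\mid j)(y_j^i)^2\le D_j+Q_j$. Hence
\begin{equation}\label{eq:split}
\sum_i\|b_i\|_*\le\sum_j\nu_jw_j\sum_ip(i\mid j)|y_j^i|\le\sum_j\nu_jw_j\sqrt{D_j}+\sum_j\nu_jw_j\sqrt{Q_j}.
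\end{equation}
We have $\sum_jw_j^2e^{Q_j}\le e^\Lambda$ and $Q_j\le\Lambda-1+e^{Q_j-\Lambda}$, so $\sum_jw_j^2Q_j\le\Lambda$. By Cauchy--Schwarz, the second term in \eqref{eq:split} is at most $\sqrt\Lambda$.

If $I\le\kappa$, let $\alpha$ be the law of $i$ in the definition of $I$. The first term is then at most $(\sum_j\nu_j^2D_j)^{1/2}=\|\nu\|_2\sqrt I\le\sqrt\kappa$. If instead $I_S\le\kappa$, let $\alpha$ be the law of $i$ under the $2$-path distribution. There $j$ has law $\nu_jw_j/\V_2$, and $\V_2=\sum_j\nu_jw_j\le1$. By Jensen's inequality, the first term is at most $\V_2\sqrt{I_S}\le\sqrt\kappa$.

\textbf{Step 2: peeling.} Let $\mathcal H_1=\{x\mapsto b\cdot x:\|b\|_*\le1\}$, and let $\mathcal H_{\ell+1}$ be the convex hull of $\pm\phi\circ\mathcal H_\ell$. Normalize the network as in \eqref{eq:normal}, but assign to first-layer unit $i$ the seminorm of the $i$th row of $W_1$ as its value of $V$. This shows that, on $S$, we have $f_c\in v_c\mathcal H_L$ for some $v_c\ge0$ with $\sum_cv_c=\sum_i\|b_i\|_*$. By Step 1, it remains to prove
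\[
\E\max_cX_{L,c}\le3\sqrt n,\qquad\text{where }X_{\ell,c}=\sup_{h\in\mathcal H_\ell}\sum_t\epsilon_{tc}h(x^t)\ge0.
\]
We use the contraction lemma of \cite{GRS}, in the form of \cite[Lemma 1]{BK19}: for every positive, increasing, convex $\psi$ on $[0,\infty)$, one has $\E\psi(X_{\ell+1,c})\le2\,\E\psi(X_{\ell,c})$. Take $\psi(z)=\exp(\Lambda z^2/(4n))$.

For the base case, put
\[
y_j=\frac1{2\sqrt n\,w_j}\sum_t\epsilon_{tc}x_j^t,\qquad G=\sum_jw_j^2e^{y_j^2},\qquad\tau=\max\Big\{1,\frac{\log G}\Lambda\Big\}.
\]
Each $y_j$ is sub-Gaussian with variance proxy $1/4$, so $\E e^{y_j^2}\le\sqrt2$ and $\E G\le\sqrt2$. H\"older's inequality gives $\sum_jw_j^2e^{y_j^2/\tau}\le G^{1/\tau}\le e^\Lambda$. Thus $y/\sqrt\tau\in\mathcal Y$, and $X_{1,c}\le2\sqrt{n\tau}$. It follows that $\E\psi(X_{1,c})\le\E\max\{e^\Lambda,G\}\le2e^\Lambda$.

Finally, by Jensen's inequality and $L-1$ contractions,
\[
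\psi\big(\E\max_cX_{L,c}\big)\le\sum_c\E\psi(X_{L,c})\le k\,2^Le^\Lambda\le e^{2\Lambda}.
\]
So $\E\max_cX_{L,c}\le\sqrt{8n}\le3\sqrt n$.\qed

\end{document}
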